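# CONVERSION RATES BETWEEN SAMPLES FROM MIXTURES WITH VARYING CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** Two samples come from mixtures of the same unknown components with different known concentrations. We find how many observations of the second kind can be simulated per observation of the first kind, with total variation error tending to zero. The components have Hölder densities on $[0,1]$ that are bounded away from zero. The concentrations take finitely many values and have a nonsingular Gram matrix in the first sample. Apart from critical Hölder exponents and certain borderline concentrations, the answer is the infimum of the values of explicit semidefinite programs. It depends on the exponents $s_k$ only through the signs of $s_k-1/2$ and $2s_j(1+4s_l)-1$, and transitions of both kinds occur.

*Mathematics Subject Classification.* Primary 62B15; Secondary 62G07.

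*Key words and phrases.* Mixtures with varying concentrations, Le Cam deficiency, Blackwell order, Fisher information, projective estimators.

## 1. INTRODUCTION

We study what a sample from a mixture is worth in comparison with another sample that has the same components and different concentrations. Direct observations of one component are a special case of the second sample. The distributions of the components were estimated in [1], and wavelet estimators of their densities were constructed in [2] and [3]. The variance bounds of [2] suggest that $N$ observations of a mixture are worth $N/(\Gamma_N^{-1})_{ll}$ direct observations of component $l$, where $\Gamma_N$ is the Gram matrix of the concentrations. Minimax results for particular problems about mixtures can be found in [4] and [5]. An effect of the relative smoothness of two components was discovered in [6] for hidden Markov models.

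Our comparison covers all decision problems with bounded loss at once. We look for the *conversion rate*, the supremum of those $\rho$ for which $N$ observations of the first kind can be randomized into $\rho N$ observations of the second kind with vanishing error. Such comparisons go back to [7] and [8]. A similar ratio for two hypotheses is studied in [9], and for regular parametric families it is governed by the Fisher information [8]. For a single density, the Gaussian approximation holds above the Hölder exponent $1/2$ and fails at $1/2$ (see [10]–[12]). These results do not say what replaces the Fisher information when the approximation fails for some of the components. We know of no earlier determination of the conversion rate for mixtures with varying concentrations.

We find this rate for Hölder densities on $[0,1]$ that are bounded away from zero and for concentrations that take finitely many values. The Gram matrix of the first sample must be nonsingular. Critical exponents are excluded, as are certain borderline concentrations when there are more than two components. Call component $k$ *rough* if $s_k<1/2$. There are four regimes.

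1. If no component is rough, the rate is the smallest ratio of two Fisher informations.
2. If all components are rough, it is the value of a linear program that expresses Blackwell's order.
3. If both kinds are present and $2s_j(1+4s_l)>1$ for every rough $j$ and every non-rough $l$, it is the smaller of the Fisher ratio and a rate defined by linear programs.
4. Otherwise additional semidefinite constraints appear, and they can lower the rate.

In Section 4, we convert one vector of Poisson counts into another with a very small error. In Section 5, we combine this conversion with a linear estimator of the type used in [2] and construct the randomization. In Section 6, we prove that the error tends to one above the claimed rate. Section 7 contains the main theorem, examples, and a partial extension to concentrations that take infinitely many values.

## 2. SETTING OF THE PROBLEM

Let $p=(p_1,\dots,p_M)$ be a vector of unknown densities on $[0,1]$. The first sample consists of independent random variables with densities

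$$(1)\qquad p_{t_j}(x)=w(t_j)\cdot p(x),\qquad j=1,\dots,N,$$

where the concentrations $w(t_j)$ are known probability vectors in $\mathbf R^M$. Denote its law by $P_p^N$. The second sample has other concentrations, and its law for sample size $N'$ is denoted by $Q_p^{N'}$.

Except in Theorem 4, both samples are *grouped*. This means that the concentrations take finitely many fixed values, each with a positive limiting frequency. We multiply each value by its limiting frequency and obtain vectors $w_1,\dots,w_A$ for the first sample and $v_1,\dots,v_B$ for the second. Their coordinates are written $w_{ak}$ and $v_{bk}$. We assume that $w_1,\dots,w_A$ span $\mathbf R^M$.

Fix exponents $0<s_1\le\dots\le s_M$. Fix also a bounded open convex set $D$ that contains $\mathbf 1=(1,\dots,1)$ and satisfies $\overline D\subset(0,\infty)^M$. The parameter set is

$$\Theta=\{p:\ p_k\text{ is a density},\ \|p_k\|_{C^{s_k}}\le L,\ p(x)\in D\text{ for all }k,x\},$$

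where $C^s$ is the Hölder space. We take $L$ large in the following sense. Choose a smooth function $\phi$ with zero integral, equal to $1$ on an interval, such that $-\varepsilon\le\phi\le1$. If $\varepsilon$ is small, the functions $p^u=\mathbf 1+\phi\,(u-\mathbf 1)$, $u\in D$, take values in $D$. We require $\|p^u_k\|_{C^{s_k}}<L$ for all $u$ and $k$.

For $\rho>0$ put

$$(2)\qquad \Delta_N(\rho)=\inf_K\sup_{p\in\Theta}\big\|KP_p^N-Q_p^{\lfloor\rho N\rfloor}\big\|.$$

Here $K$ runs over Markov kernels, and $\|\cdot\|$ is the total variation distance, with values in $[0,1]$.

**Problem.** Find the number $\rho^*$ such that $\Delta_N(\rho)\to0$ for $\rho<\rho^*$ and $\Delta_N(\rho)\to1$ for $\rho>\rho^*$.

## 3. AUXILIARY RESULTS

Let $m$ be the number of rough components, and let $e_1,\dots,e_M$ be the standard basis. Put $s_0=0$ and

$$Z_*=\operatorname{span}(e_1,\dots,e_m),\qquad Z_j=Z_*+\operatorname{span}\{e_l:\ 2s_j(1+4s_l)<1\},\quad 0\le j\le m.$$

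Then $\mathbf R^M=Z_0\supset Z_1\supset\dots\supset Z_m\supset Z_*$. For $u\in\overline D$ and $z\in\mathbf R^M$ put

$$(3)\qquad \zeta_a(z)=\frac{w_a\cdot z}{w_a\cdot u},\qquad I_w(u;z)=\sum_a\frac{(w_a\cdot z)^2}{w_a\cdot u},\qquad I_v(u;z)=\sum_b\frac{(v_b\cdot z)^2}{v_b\cdot u}.$$

We also use the following vectors, whose coordinates are numbered $0,\dots,m$:

$$c_0=(1,0,\dots,0),\qquad c_a=\Big(1,\frac{w_{a1}}{w_a\cdot u},\dots,\frac{w_{am}}{w_a\cdot u}\Big),\quad 1\le a\le A.$$

**Definition 1.** A *plan of rate $\rho$ at $u$* is an array $\lambda_{ab}\ge0$, $0\le a\le A$, $1\le b\le B$, such that

$$(4)\qquad \sum_b\lambda_{ab}\le w_a\cdot u\quad\text{for }a\ge1,$$

$$(5)\qquad \sum_{a\ge0}\lambda_{ab}c_a=\rho\,(v_b\cdot u,v_{b1},\dots,v_{bm})\quad\text{for all }b.$$

The number $\lambda_{ab}$ is the intensity with which observations of group $a$ are copied into group $b$ near a point where $p=u$. The index $a=0$ stands for artificial points. By (4), no observation is used twice. By (5), the copies carry the right amount of every rough component.

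**Definition 2.** Given a plan, put

$$d_b(z)=\rho\,(v_b\cdot z)\,c_0+\sum_{a\ge1}\lambda_{ab}\zeta_a(z)(c_a-c_0).$$

A family $y=(y_1,\dots,y_B)$ of vectors in $\mathbf R^{m+1}$ has *order $j$* if all their coordinates with index greater than $j$ vanish. The plan is *admissible* if

$$(6)\qquad 2\sum_by_b\cdot d_b(z)\le I_w(u;z)+\sum_{a\ge0,\,b}\lambda_{ab}(y_b\cdot c_a)^2$$

for all $j=0,\dots,m$, all $z\in Z_j$, and all $y$ of order $j$. Let $\rho(u)$ be the largest rate of an admissible plan at $u$, and put

$$\rho^*=\inf_{u\in D}\rho(u),\qquad \rho_F=\inf_{u\in D,\ z\ne0}\frac{I_w(u;z)}{I_v(u;z)}.$$

For each $j$, condition (6) is a linear matrix inequality in $(\lambda,\rho)$. Thus $\rho(u)$ is the value of a semidefinite program.

**Lemma 1.** *(a) For $j=0$, condition (6) is equivalent to $\rho I_v(u;\cdot)\le I_w(u;\cdot)$. In particular, $\rho^*\le\rho_F<\infty$.*

*(b) If $z\in Z_*$, then every plan satisfies (6) for all $y$.*

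*(c) At each $u\in\overline D$ the admissible pairs $(\lambda,\rho)$ form a compact convex set containing $0$, and $\rho(u)\ge\rho^*$.*

*Proof.* For (a), use $\sum_a\lambda_{ab}=\rho v_b\cdot u$ and optimize over $y$. If $z\in Z_*$, then (5) gives $d_b(z)=\sum_{a\ge1}\lambda_{ab}\zeta_a(z)c_a$. Now (b) follows from (4) and the inequality $2xy\le x^2+y^2$. All constraints are affine in $(\lambda,\rho)$ and continuous in $u$, and their solutions are bounded by (a) and (5). This proves (c). $\square$

The construction in Section 5 needs two conditions.

**Condition S.** No exponent equals $1/2$, and $2s_j(1+4s_l)\ne1$ for $1\le j\le m<l$.

**Condition R.** Either $m=M$, or the following holds for all $u\in\overline D$ and all $b$. If the system

$$K_a\ge0,\qquad \sum_aK_aw_{aj}=v_{bj}\quad(1\le j\le m),\qquad \sum_aK_a\,w_a\cdot u\le v_b\cdot u$$

is solvable, then either

- (i) it has a solution for which the last inequality is strict, or
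- (ii) its solution is unique, has a single nonzero entry $K_a$, and satisfies $v_b=K_aw_a$.

For $m<M$, alternative (i) holds if $v_b$ has no rough components (take $K=0$). It also holds if $v_b$ is interior to the cone generated by the $w_a$ (represent $v_b-\varepsilon e_M$). Condition R always holds for $M=2$. Indeed, if $m=1$ and $v_{b1}>0$, the left side of the last inequality has a unique minimizer, which uses only the group with the smallest ratio $w_{a2}/w_{a1}$.

Let $\Pi_f$ denote the law of a Poisson process with intensity $f$, or of a vector of independent Poisson variables with mean $f$. The following facts are standard.

**Proposition A.** *For integrable intensities,*

$$(7)\qquad \|\Pi_f-\Pi_g\|^2\le\int(\sqrt f-\sqrt g)^2.$$

*If $g/f$ and $g'/f$ are bounded, then*

$$(8)\qquad \int\frac{d\Pi_g}{d\Pi_f}\frac{d\Pi_{g'}}{d\Pi_f}\,d\Pi_f=\exp\int\frac{(g-f)(g'-f)}f.$$

We use (8) to bound the $\chi^2$-divergence of a mixture, as in Ingster's method [13].

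**Proposition B** (Parrott [14]). *Let $E'\subset E$ and $H'\subset H$ be Euclidean spaces. Suppose that two bilinear forms, on $E\times H'$ and on $E'\times H$, have norm at most $1$ and agree on $E'\times H'$. Then they have a common extension to $E\times H$ of norm at most $1$.*

Let $\mathcal P_N(w)$ be the experiment in which independent Poisson processes with intensities $Nw_a\cdot p$ are observed. Fix $\varepsilon>0$. By the law of large numbers, the first sample can be obtained from $\mathcal P_{(1+\varepsilon)N}(w)$, and $\mathcal P_{(1-\varepsilon)N}(w)$ can be obtained from the first sample. Both errors tend to zero uniformly in $p$, and the same is true of the second sample. Our claims involve strict inequalities for $\rho$, so it suffices to prove them for the conversion of $\mathcal P_N(w)$ into $\mathcal P_N(\rho v)$.

We write $a_N\simeq b_N$ if the ratio is bounded above and away from zero.

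## 4. CONVERSION OF POISSON COUNTS

We shall construct a signed kernel and replace it by its normalized positive part, as is done in [15]. The next lemma shows that the negative part is negligible after symmetrization. The coefficient bound in its proof is a vector version of an inequality of Han and Niles-Weed [16]. Related limits and expansions of permanents appear in [17] and [18].

For $x_1,\dots,x_q,y_1,\dots,y_q\in\mathbf R^r$ put

$$U=\frac1{q!}\sum_\pi\prod_{i=1}^q(1+x_{\pi(i)}\cdot y_i),$$

where $\pi$ runs over all permutations. The factors may be negative.

**Lemma 2.** *Let $0<\kappa<1$.*

*(a) There is $q_0(r,\kappa)$ such that $U>0$ whenever $q\ge q_0$,*

$$\max_i|x_i|\le q^{1/8},\qquad\Big|\frac1q\sum_ix_i\Big|\le q^{-1/4},\qquad\frac1q\sum_ix_ix_i^T\preceq\kappa\,\mathrm{Id},$$

*and the $y_i$ satisfy the same three bounds.*

*(b) Let $(x_i)$ and $(y_i)$ be independent i.i.d. sequences of centered vectors with covariance matrices at most $\kappa\,\mathrm{Id}$. Then $\mathbb EU^2\le(1-\kappa^2)^{-r}$.*

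*Proof.* Let $\operatorname{per}_{S,T}$ be the permanent of $(x_i\cdot y_j)_{i\in S,j\in T}$. Expanding the products, we get

$$(9)\qquad U=\sum_{k=0}^q\frac{(q-k)!}{q!}\sum_{|S|=|T|=k}\operatorname{per}_{S,T}.$$

In case (b), the permanents for different pairs $(S,T)$ are orthogonal. If $\Sigma,\Sigma'$ are the two covariance matrices, then

$$\mathbb E\operatorname{per}_{S,T}^2=k!\sum_{\pi}\prod_{C}\operatorname{tr}\big[(\Sigma\Sigma')^{|C|}\big]\le k!^2\binom{k+r-1}k\kappa^{2k}.$$

Here $\pi$ runs over the permutations of $k$ elements and $C$ over the cycles of $\pi$. Summation over $S$, $T$, and $k$ proves (b).

To prove (a), consider any sequence of configurations that satisfy the hypotheses with $q\to\infty$. We first center the vectors. Put $R=2q^{-1/4}/(1-\kappa)$. For $|y^*|\le R$ let

$$\alpha_i=1+x_i\cdot y^*=1+o(1),\qquad\Phi(y^*)=\frac{\sum_ix_i/\alpha_i}{\sum_i1/\alpha_i}.$$

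Since $x_i/\alpha_i=x_i-x_ix_i^Ty^*/\alpha_i$, we have $|\Phi(y^*)|\le(1+o(1))(q^{-1/4}+\kappa R)\le R$. Define $\beta_j=1+x^*\cdot y_j$ and $\Psi(x^*)$ in the same way from the $y_j$. By Brouwer's theorem, there are $x^*,y^*$ of norm at most $R$ with $x^*=\Phi(y^*)$ and $y^*=\Psi(x^*)$. Put $c=1+x^*\cdot y^*$ and

$$x_i'=\frac{x_i-x^*}{\alpha_i},\qquad y_j'=\frac{(c\,\mathrm{Id}-y^*x^{*T})(y_j-y^*)}{\beta_j}.$$

Then $\sum x_i'=\sum y_j'=0$, and direct multiplication gives

$$c\,(1+x_i\cdot y_j)=\alpha_i\beta_j(1+x_i'\cdot y_j').$$

Passing to the new vectors therefore preserves the sign of $U$. After a slight increase of $\kappa$, we may assume that both sequences have sum zero and that all norms are at most $2q^{1/8}$.

For $\omega\in\mathbf C^r$ let $F(\omega)=\prod_i(1+x_i\cdot\omega)$, and let $F_k$ be its homogeneous part of degree $k$. Define $G_k$ in the same way from the $y_j$. The inequality between the arithmetic and geometric means gives $|F(\omega)|^2\le(1+\kappa|\omega|^2)^q$. By Cauchy's estimate, for $|\omega|=1$ and $1\le k\le q$,

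$$|F_k(\omega)|^2\le\frac{\kappa^kq^q}{k^k(q-k)^{q-k}}\le4k\kappa^k\binom qk.$$

The last step holds because the binomial law with parameters $q$ and $k/q$ has its mode at $k$ and gives mass at least $1/2$ to $\{0,\dots,2k-1\}$.

Now let $\omega$ be a standard complex Gaussian vector. By Wick's formula, the inner sum in (9) equals $\mathbb EF_k(\omega)\overline{G_k(\omega)}$. Since $\mathbb E|\omega|^{2k}=k!\binom{k+r-1}k$, the term of (9) with index $k\ge1$ is at most $4k\binom{k+r-1}k\kappa^k$ in absolute value. This bound is summable and does not depend on $q$.

Pass to a subsequence on which the two matrices of second moments converge to $\Sigma$ and $\Sigma'$. Then $F(\omega/\sqrt q)\to\exp(-\omega^T\Sigma\omega/2)$ locally uniformly, and similarly for the $y_j$. Hence the $k$th term of (9) tends to $\mathbb E(\xi\cdot\xi')^k/k!$, where $\xi$ and $\xi'$ are independent centered Gaussian vectors with covariances $\Sigma$ and $\Sigma'$. These limits are nonnegative, and the one for $k=0$ equals $1$. By dominated convergence, $\liminf U\ge1$ for the centered configurations. This proves (a). $\square$

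For a map $\alpha$ with positive coordinates at $0$, put $J_\alpha(z)=\sum_a(\nabla\alpha_a(0)\cdot z)^2/\alpha_a(0)$.

**Lemma 3.** *Let $H>1$, and let $\alpha$ and $\lambda$ be vector-valued polynomials on $\mathbf R^M$ of degree at most $2$. Suppose that their coefficients are bounded by $H$, their constant terms are at least $1/H$, and*

$$J_\alpha(z)\ge|z|^2/H,\qquad J_\lambda(z)\le(1-1/H)J_\alpha(z).$$

*For every integer $Q\ge1$ there is a constant $C$, depending only on $H$, $Q$, and the dimensions, such that for every $n\ge C$ some Markov kernel $K$ satisfies*

$$\sup_{|z|\le1/n}\|K\Pi_{n\alpha(z)}-\Pi_{n\lambda(z)}\|\le Cn^{-Q}.$$

*Proof.* Choose a matrix $S$ such that $J_\alpha(Sh)=|h|^2$ and $J_\lambda(Sh)=\sum_i\theta_ih_i^2$. Then $0\le\theta_i\le1-1/H$, and $S$ and $S^{-1}$ are bounded. For $t\ge1$ put

$$z=Sh/\sqrt t,\qquad P_h=\Pi_{t\alpha(z)},\qquad P'_h=\Pi_{t\lambda(z)}.$$

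Let $L_h=dP_h/dP_0$ and $L_h'=dP_h'/dP_0'$. Denote by $\ell$ and $\ell'$ the vectors of their Taylor coefficients at $h=0$, indexed by the multi-indices $\beta$ with $1\le|\beta|\le Q$. These coefficients are centered polynomials in the counts.

By (8), $\ln\mathbb E_0L_hL_{h'}$ equals $h\cdot h'$ plus a polynomial with coefficients $O(t^{-1/2})$. Thus the covariance matrix $G$ of $\ell$ tends to $\operatorname{diag}(1/\beta!)$ as $t\to\infty$. Similarly, the covariance matrix $G'$ of $\ell'$ tends to $\operatorname{diag}(\theta^\beta/\beta!)$. Hence there is $t_0$ such that, for $t\ge t_0$, the matrix $G^{-1}$ is bounded and $G'\preceq\kappa^2G$, where $\kappa^2=1-1/(2H)$.

Take $t\in[t_0,2t_0]$ such that $q=n/t$ is an integer. Multinomial splitting turns the observed vector into $q$ independent vectors with law $P_h$. It suffices to convert these into $q$ independent vectors with law $P_h'$.

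Put $f=\kappa^{1/2}G^{-1/2}\ell$ and $g=\kappa^{-1/2}G^{-1/2}\ell'$. For $h=0$ these vectors are centered, have covariance at most $\kappa\,\mathrm{Id}$, and have bounded moments of every order. Taylor's formula in $L_2$ gives

$$(10)\qquad \|1+(\mathbb E_hf)\cdot g-L_h'\|_{L_1(P_0')}\le C|h|^{Q+1}.$$

Form $U$ from the values of $f$ at the $q$ inputs and the values of $g$ at the $q$ outputs. As a density with respect to $(P_0')^{\otimes q}$, it defines a signed kernel of total mass one. This kernel sends $P_h^{\otimes q}$ to the $q$th power of the signed measure $(1+(\mathbb E_hf)\cdot g)P_0'$. By (10), the image differs from $(P_h')^{\otimes q}$ in $L_1$ by at most $(1+C|h|^{Q+1})^q-1=O(n^{-Q})$.

Define $K$ by normalizing $U^+$ for each input. The additional error in $L_1$ is at most

$$2\,\mathbb E_0\big(L_h^{\otimes q}U^-\big)\le2\,\|L_h^{\otimes q}\|_4\,\|U\|_2\,\mathbb P_0(U<0)^{1/4},$$

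where inputs and outputs are independent under $\mathbb P_0$. The first norm is at most $\exp(Cn|z|^2)$, and the second is bounded by Lemma 2(b). By the Markov and Rosenthal inequalities, the hypotheses of Lemma 2(a), with $(1+\kappa)/2$ in place of $\kappa$, fail with probability $O(q^{-4Q})$. The lemma follows. $\square$

The kernel is explicit and can be taken to depend measurably on the coefficients of $\alpha$ and $\lambda$.

## 5. CONSTRUCTION OF THE RANDOMIZATION

**Theorem 1.** *Let the samples be grouped, and let Conditions S and R hold. If $\rho<\rho^*$, then $\Delta_N(\rho)\to0$.*

*Proof.* If $m=M$, take any plan of rate $\rho$. Send each point of group $a$ to group $b$ with probability $\lambda_{ab}/(w_a\cdot u)$. By (4) and (5), this converts $\mathcal P_N(w)$ into $\mathcal P_N(\rho v)$ exactly.

Let $m<M$. Since $\rho$ can be slightly increased, we may assume that $M+1$ independent copies of $\mathcal P_{\eta N}(w)$ are available in addition to $\mathcal P_N(w)$, for some fixed $\eta>0$.

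*Step 1. Choice of a plan.* Fix $u\in\overline D$. By Lemma 1(c), there is an admissible plan of rate $\rho^*>0$ at $u$. In particular, all systems in Condition R are solvable. Take solutions $K_{ab}$ as in (i) or (ii), and put

$$\lambda'_{ab}=K_{ab}\,w_a\cdot u\quad(a\ge1),\qquad\lambda'_{0b}=v_b\cdot u-\sum_{a\ge1}\lambda'_{ab}.$$

A small multiple of $\lambda'$ is a plan. Its vectors $d_b(z)$ lie in the span of those $c_a$ for which $\lambda'_{ab}>0$. Since $I_w$ is positive definite, a sufficiently small multiple is admissible.

Taking a convex combination of the two plans and scaling it down, we obtain a plan $\lambda$ of rate $\rho$ and a number $\theta<1$ with the following properties.

- Inequality (4) holds with $\theta w_a\cdot u$ on the right, and (6) holds with $\theta I_w$ in place of $I_w$.
- In case (i) we have $\lambda_{0b}>0$.
- In case (ii) the only nonzero entry of column $b$ is the entry $\lambda_{ab}$ for which $w_a$ is proportional to $v_b$.

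*Step 2. Dependence of the plan on the parameter.* Let $\mathcal H$ be the space of functions on the pairs $(a,b)$ with $\lambda_{ab}>0$, with squared norm $\sum\lambda_{ab}f_{ab}^2$. Let $\mathcal H_j$ consist of the functions $f_{ab}=y_b\cdot c_a$ with $y$ of order $j$. Give $\mathbf R^M$ the squared norm $\theta I_w(u;\cdot)$.

By (6), the form $(z,f)\mapsto\sum_by_b\cdot d_b(z)$ is well defined and has norm at most $1$ on each $Z_j\times\mathcal H_j$. The spaces $Z_j$ decrease and the spaces $\mathcal H_j$ increase. We may therefore apply Proposition B successively to $\mathbf R^M\times\mathcal H_{j-1}$ and $Z_j\times\mathcal H_j$ for $j=1,\dots,m$. This gives a linear map $T:\mathbf R^M\to\mathcal H$ such that

$$(11)\qquad \sum_{a,b}\lambda_{ab}T_{ab}(z)^2\le\theta I_w(u;z)\quad\text{for all }z,$$

$$(12)\qquad \sum_{a\ge0}\lambda_{ab}T_{ab}(z)c_{aj}=d_{bj}(z)\quad\text{for }z\in Z_j,\ 0\le j\le m.$$

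For $a\ge1$ and $\hat u$ near $u$ define

$$K_{ab}(z)=\frac{\lambda_{ab}}{w_a\cdot u}\big(1+T_{ab}(z)-\zeta_a(z)\big),\qquad\alpha_a(z)=w_a\cdot(\hat u+z),$$

$$\lambda_{ab}(z)=K_{ab}(z)\alpha_a(z),\qquad\lambda_{0b}(z)=\rho v_b\cdot(\hat u+z)-\sum_{a\ge1}\lambda_{ab}(z).$$

The polynomial $\lambda_{ab}(\cdot)$ vanishes identically when $\lambda_{ab}=0$. For $a=0$ this happens only in case (ii), where (12) with $j=0$ gives $T_{a'b}=\zeta_{a'}$ for the one group $a'$ that is used. We omit these coordinates.

If $\hat u=u$, the remaining polynomials have constant terms $\lambda_{ab}$ and linear terms $\lambda_{ab}T_{ab}(z)$. By (11) and continuity, Lemma 3 applies with a single constant $H$ for all $\hat u$ in a neighborhood of $u$. Moreover, by (5) and (12), for $1\le j\le m$,

$$(13)\qquad \sum_aK_{ab}(z)w_{aj}-\rho v_{bj}\quad\text{is linear in }z\text{ and vanishes on }Z_j.$$

Cover $\overline D$ by finitely many balls, centered at points $u$, whose concentric triples lie in these neighborhoods.

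*Step 3. Preliminary estimators.* Choose weights $\gamma_{la}$ with $\sum_a\gamma_{la}w_a=e_l$. Let $\mathcal K_l$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\lceil s_l\rceil$ on $k_l$ equal intervals. From the $l$th additional copy construct the linear estimator

$$\hat p_l(x)=\frac1{\eta N}\sum_a\gamma_{la}\sum_{X\text{ in group }a}\mathcal K_l(x,X).$$

As in [2], its mean is the projection of $p_l$. Its bias is therefore $O(k_l^{-s_l})$, whatever the other components are.

We take $k_l\simeq N^{\beta_l}$ to be a power of two, with $0<\beta_l<1$. By Bernstein's inequality,

$$(14)\qquad \|\hat p_l-\mathbb E\hat p_l\|_\infty\le\sqrt{k_l/N}\,\ln N,$$

except with probability smaller than any power of $1/N$.

Call $l$ *active* if $e_l\notin Z_j$ for some $j$. In that case let $r_l$ be the smallest $s_j$ with this property. Then $s_l>1/2$ and $2r_l(1+4s_l)>1$ by Condition S, so we can choose

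$$(15)\qquad \frac{1-2r_l}{2s_l}<\beta_l<\min(4r_l,1).$$

For the other indices put $\beta_l=1/2$. From the last additional copy construct one more estimator $\tilde p$ of the whole vector $p$ in the same way.

*Step 4. The randomization.* Divide $[0,1]$ into equal dyadic cells of length $n/N$, where $n\simeq N^\varepsilon$ and $\varepsilon>0$ is small. Denote by $\bar p$ and $\hat u$ the averages of $p$ and $\hat p$ on a cell, and put $z=\bar p-\hat u$. For each cell choose, using only $\tilde p$, a ball of the cover whose double contains the average of $\tilde p$ on that cell.

With probability tending to one uniformly in $p$, the following holds in every cell: the choice is possible, $\hat u$ lies in the tripled ball, and $|z|\le1/n$. We condition on preliminary estimators with these properties. Whenever an instruction cannot be carried out, the output is arbitrary.

The counts $(n_a)$ of the groups in a cell have law $\Pi_{n\alpha(z)}$. Use Lemma 3 to convert them into counts $(n_{ab})$. Copy $n_{ab}$ randomly chosen points of group $a$ into group $b$, using no point twice, and add $n_{0b}$ independent uniform points of the cell. Since $\sum_bK_{ab}(0)\le\theta$, the points run out with probability $O(n^{-Q})$.

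Given the counts, the points of group $a$ in the cell are independent and have density proportional to $w_a\cdot p$. Take $Q>1/\varepsilon$ and sum the errors over the cells. Up to an error $o(1)$, the output consists of independent Poisson processes with intensities

$$(16)\qquad N\Big[\rho v_b\cdot p(x)+\Big(\sum_aK_{ab}(z)w_a-\rho v_b\Big)\cdot\big(p(x)-\bar p\big)\Big].$$

Here $z$ and $\bar p$ are regarded as step functions of $x$.

*Step 5. The remaining error.* We have $|p_j-\bar p_j|\le C(n/N)^{\min(s_j,1)}$. The exponent exceeds $1/2$ for $j>m$. By (7), these coordinates can be dropped from the second term of (16) at a cost $o(1)$, provided $\varepsilon$ is small. By (13), the intensities then become

$$N\Big[\rho v_b\cdot p+\sum_{l\text{ active}}R_{bl}\,z_l\Big],\qquad|R_{bl}|\le\delta_l:=C(n/N)^{r_l}.$$

The functions $R_{bl}$ depend only on $p$ and $\tilde p$. We keep $\tilde p$ fixed and average over the independent functions $z_l$.

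On each of the $k_l$ intervals where the bound in (14) fails, replace $z_l$ by $\mathbb Ez_l$. This costs $o(1)$. The modified function has independent restrictions to these intervals and satisfies

$$|\mathbb Ez_l|\le Ck_l^{-s_l}+N^{-1},\qquad|z_l-\mathbb Ez_l|\le2\sqrt{k_l/N}\,\ln N.$$

We remove the terms $R_{bl}z_l$ one index $l$ at a time, conditioning on the others. By (7), the squared cost of removing $R_{bl}\mathbb Ez_l$ is at most $CN\delta_l^2k_l^{-2s_l}+o(1)$.

Let $\xi$ and $\xi'$ be independent copies of $z_l-\mathbb Ez_l$. Let $Nf_b$ be the intensities without the $l$th term, so that the $f_b$ are bounded away from zero. By (8), the divergence of the mixture over $\xi$ from $\Pi_{Nf}$ satisfies

$$1+\chi^2=\mathbb E\exp\Big(N\sum_b\int\frac{R_{bl}^2\,\xi\xi'}{f_b}\Big).$$

The exponent is a sum of $k_l$ independent centered variables, each bounded by $C\delta_l^2\ln^2N$. Hoeffding's lemma gives $1+\chi^2\le\exp(Ck_l\delta_l^4\ln^4N)$.

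By (15), both $N\delta_l^2k_l^{-2s_l}$ and $k_l\delta_l^4\ln^4N$ tend to zero if $\varepsilon$ is small. After all terms have been removed, the intensities are $N\rho v_b\cdot p$. All bounds are uniform on $\Theta$. $\square$

*Remark.* The two requirements in (15) control the bias and the variance of the linear estimator. They are compatible exactly when $2r_l(1+4s_l)>1$. The next section shows that the same boundary constrains every randomization.

## 6. OPTIMALITY OF THE CONSTRUCTION

**Theorem 2.** *Let the samples be grouped. If $\rho>\rho^*$, then $\Delta_N(\rho)\to1$. Conditions S and R are not needed here.*

*Proof.* Choose $u\in D$ with $\rho(u)<\rho$. The plans of rate $\rho$ at $u$ form a compact set, and none of them is admissible. Hence there is a finite list of triples $(j,z,y)$, with $z\in Z_j$ and $y$ of order $j$, such that every plan of rate $\rho$ violates (6) for one of them. By Lemma 1(b), we may assume that $z\notin Z_*$ in each triple. Then $s_j<1/6$, and

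$$(17)\qquad 2s_j(1+4s_l)<1\quad\text{whenever }z_l\ne0.$$

Suppose that, along a subsequence, some kernels convert $\mathcal P_N(w)$ into $\mathcal P_N(\rho v)$ with errors bounded away from one. Denote the input by $X$ and the output by $Y$. We shall extract from $(X,Y)$ a plan that satisfies (6) for the whole list.

*Step 1. A prior.* We perturb $p^u$ on an interval where it equals $u$. Rescale this interval to $[0,1]$, and again write $N$ for the rescaled intensity parameter. Divide it into $F\simeq N\ln N$ equal cells, and put $\vartheta=N/F$, so that $\vartheta\to0$. Let $\psi_i$ be a symmetric trapezoidal function supported in cell $i$ and equal to $1$ outside a fraction $1/\ln N$ of that cell. Put $\delta_l=N^{-s_l}/\ln^2N$ for $1\le l\le m$, and add to $u$ the *fine perturbation*

$$\sum_i\psi_i\sum_{l=1}^m\delta_l\sigma_{il}e_l.$$

We also put $\delta_0=\sigma_{i0}=1$.

For each triple, divide the interval into $k\simeq N^{4s_j+3\gamma}$ equal blocks, where $\gamma>0$ is small. The numbers $F$ and $k$ are powers of two. Put $n=N/k$, $\tau=N^{-s_j-\gamma}$, and $\varepsilon=\tau/\sqrt n$. Then

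$$(18)\qquad k\delta_j^4\to\infty,\qquad k\tau^2\delta_j^2\to\infty,\qquad k\tau^4\to0.$$

Let $\chi$ be a smooth function that repeats from block to block, vanishes near the ends of a block, and has zero integral on it. We require $|\chi|\le1$, with equality outside a fraction $O(1/\ln N)$ of the cells, and $\|\chi^{(r)}\|_\infty\le C_r(k\ln N)^r$. On block $\nu$ add the *coarse perturbation* $\varepsilon h_\nu\chi z$.

All the variables $\sigma_{il}$ with $l\ge1$ and $h_\nu$, for all triples, are independent uniform signs.

The perturbations tend to zero in the respective Hölder norms. For the coarse ones this follows from (17), because $\varepsilon k^{s_l}=N^{s_j+4s_js_l-1/2+O(\gamma)}$. After subtracting the integral of the fine perturbation, we thus obtain an element of $\Theta$. This integral has mean square $O(1/F)$, so by (7) the subtraction may be ignored.

Fix all signs except the $h_\nu$ of one triple. By (8), averaging over these $h_\nu$ changes either experiment by a $\chi^2$-divergence of at most $\cosh^k(C\tau^2)-1=o(1)$, compared with omitting that perturbation. Consequently, to prove that an event has probability tending to one, we may omit every coarse perturbation whose signs do not enter the event. We do so below.

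*Step 2. Statistics of a genuine second sample.* Let $Y_{bi}=1$ if cell $i$ contains exactly one point of $Y$ and this point belongs to group $b$. Otherwise let $Y_{bi}=0$. For a given triple, let $\chi_i$ be the average of $\chi$ on cell $i$, and put

$$\eta_i=\sum_bY_{bi}\sum_{l\le j}\frac{y_{bl}\sigma_{il}}{\delta_l}.$$

Note that $|\eta_i|\le C\delta_j^{-1}\sum_bY_{bi}$. Define

$$S_{bl}=\frac1{N\delta_l}\sum_iY_{bi}\sigma_{il}\quad(0\le l\le m),$$

$$S'=\frac1N\sum_\nu\sum_{\substack{i,i'\in\nu\\ i\ne i'}}\chi_i\chi_{i'}\eta_i\eta_{i'},\qquad S''=\frac1{N\varepsilon}\sum_\nu h_\nu\sum_{i\in\nu}\chi_i\eta_i.$$

We use twice the following bound, which is valid for any independent variables $\eta_i$:

$$(19)\qquad \operatorname{Var}\sum_{i\ne i'}\chi_i\chi_{i'}\eta_i\eta_{i'}\le2\Big(\sum_i\operatorname{Var}\eta_i\Big)^2+4\sum_i\operatorname{Var}\eta_i\,\Big(\sum_{i'\ne i}\chi_{i'}\mathbb E\eta_{i'}\Big)^2.$$

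Suppose first that $Y$ is drawn from $\mathcal P_N(\rho v)$. If the coarse perturbation on cell $i$ is $t\chi z$, the mean count of group $b$ there is

$$\rho\vartheta\Big(v_b\cdot u+t\chi_i\,v_b\cdot z+\bar\psi\sum_{l=1}^m\delta_l\sigma_{il}v_{bl}\Big),$$

where $\bar\psi\to1$ is the average of $\psi_i$ on its cell. As a function of $t$ and the products $\delta_l\sigma_{il}$, the probability of $Y_{bi}=1$ differs from this mean by $O(\vartheta^2)$, together with its first two derivatives. Hence

$$\mathbb E\eta_i=O(\vartheta),\qquad\mathbb E\eta_i^2\le C\vartheta/\delta_j^2,$$

$$\mathbb E(\eta_i\mid t)-\mathbb E(\eta_i\mid0)=\vartheta t\Big(\rho\chi_i\sum_by_{b0}\,v_b\cdot z+o(1)\Big).$$

The $\chi_i$ sum to zero on each block, so $\mathbb ES'=O(\vartheta)$. The variances of $S_{bl}$, of $S'$, and of $S''$ given $h$ are $O(1/(N\delta_l^2))$, $O(1/(k\delta_j^4))$, and $O(1/(k\tau^2\delta_j^2))$, respectively. By (18), in probability,

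$$(20)\qquad (S_{b0},\dots,S_{bm})\to\rho(v_b\cdot u,v_{b1},\dots,v_{bm}),\qquad S'\to0,\qquad S''\to\rho\sum_by_{b0}\,v_b\cdot z.$$

Call $Y$ *regular* if it has at most $CN$ points in total and at most $Cn$ points in each block of each triple. For large $C$ this event also has probability tending to one.

*Step 3. Posterior means.* Now let $Y$ be produced from $X$ by the kernel. Then $Y$ is independent of the signs given $X$. Let $X_i$ be the number of points of $X$ in cell $i$. For $|t|\le\varepsilon$, let $\delta_lg_{il}(t)$ be the posterior mean of $\sigma_{il}$ when the coarse perturbation on that cell is $t\chi z$. Thus $g_{i0}=1$.

Given the other signs, the posterior mean of $\sigma_{il}$, $l\ge1$, is $\tanh\Lambda$, where

$$\Lambda=\sum_x\operatorname{artanh}\frac{\delta_l\psi_i(x)w_{al}}{w_a\cdot p'(x)}+O(\vartheta\delta_l).$$

The sum runs over the points $x$ of $X$ in the cell, $a$ is the group of $x$, and $p'$ is $p$ without the term containing $\sigma_{il}$. The remainder does not depend on $t$.

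The derivative of the posterior mean of $\tanh\Lambda$ in $t$ is the sum of two terms. The first is the posterior mean of $\partial_t\tanh\Lambda$. The second is the covariance of $\tanh\Lambda$ with the $t$-derivative of the log-likelihood, and that derivative varies only by $o(1)X_i$ as the signs vary. This gives the following estimates, uniformly in $i$ and $t$.

- In every cell, $|g_i|\le C(1+X_i)$ and $|g_i'|\le C(1+X_i)^2$.
- In an empty cell, $g_i=c_0+o(1)$ and $g_i'=0$.
- Suppose that the cell contains a single point $x$, of group $a$, that $\psi_i(x)=1$, and that $|\chi|=1$ on the cell. Then $g_i=c_a+o(1)$ and $g_i'=-\chi_i\zeta_a(z)(c_a-c_0)+o(1)$.

The sum of $(1+X_i)^2$ over the cells covered by neither of the last two cases has expectation $o(N)$.

*Step 4. Statistics of a simulated sample.* Let $N\hat\lambda_{ab}$ be the number of cells with $Y_{bi}=1$ that contain exactly one point of $X$, of group $a$. For $a=0$, count the cells with $Y_{bi}=1$ and no point of $X$. All the following relations are asserted on the event that $Y$ is regular.

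Given $(X,Y)$, the signs in different cells are independent, and $S_{bl}$ has conditional variance $O(1/(N\delta_l^2))$. The law of large numbers for $X$ and Step 3 give

$$(21)\qquad \sum_b\hat\lambda_{ab}\le w_a\cdot u+o_P(1)\quad(a\ge1),\qquad S_{bl}=\sum_{a\ge0}\hat\lambda_{ab}c_{al}+o_P(1).$$

For a given triple put

$$\bar\eta_i=\sum_bY_{bi}\,y_b\cdot g_i(0),\qquad\Xi_\nu=\frac1{\sqrt n}\sum_{i\in\nu}\chi_i\bar\eta_i,\qquad V=\frac1k\sum_\nu\Xi_\nu^2.$$

By Step 3, $N^{-1}\sum_i\bar\eta_i^2=\sum_{a,b}\hat\lambda_{ab}(y_b\cdot c_a)^2+o_P(1)$. The conditional mean of $S'$ given $(X,Y)$ is $V-N^{-1}\sum_i\chi_i^2\bar\eta_i^2$. By (19), its conditional variance is $O_P((1+V)/(k\delta_j^4))$. Therefore

$$(22)\qquad V\le S'+\sum_{a,b}\hat\lambda_{ab}(y_b\cdot c_a)^2+o_P\big(\sqrt{1+V}\big).$$

For $S''$ we retain the coarse perturbation of the triple. Its conditional variance given $(X,Y,h)$ is $O(1/(k\tau^2\delta_j^2))$. Expanding $g_i(\varepsilon h_\nu)$ by means of Step 3, we get

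$$(23)\qquad S''=\frac1{k\tau}\sum_\nu h_\nu\Xi_\nu-\sum_{a\ge1,\,b}\hat\lambda_{ab}\zeta_a(z)\,y_b\cdot(c_a-c_0)+o_P(1).$$

Given $(X,Y)$, the $h_\nu$ are independent, with means $\bar h_\nu=\mathbb E(h_\nu\mid X)$. Since $k\tau^2\to\infty$, replacing $h_\nu$ by $\bar h_\nu$ in (23) costs $o_P(\sqrt{1+V})$.

Let $\Lambda_\nu$ be half the log-likelihood ratio of $h_\nu=1$ to $h_\nu=-1$ when $\sigma$ is known. Then $\bar h_\nu=\mathbb E(\tanh\Lambda_\nu\mid X)$. Writing $p^\sigma$ for $u$ plus the fine perturbation, we have

$$\Lambda_\nu=\sum_x\operatorname{artanh}\frac{\varepsilon\chi(x)\,w_a\cdot z}{w_a\cdot p^\sigma(x)},$$

where the sum runs over the points of $X$ in the block. Given the signs, this Poisson integral has mean $O(\tau^2)$, because $\chi$ has zero integral. Its variance is $\tau^2(I_w(u;z)+o(1))$, and its fourth moment is $O(\tau^4)$.

The $\bar h_\nu$ are independent, so the Jensen and Chebyshev inequalities give $(k\tau^2)^{-1}\sum_\nu\bar h_\nu^2\le I_w(u;z)+o_P(1)$. Using $2\bar h_\nu\Xi_\nu/\tau\le\bar h_\nu^2/\tau^2+\Xi_\nu^2$ in (23), we obtain

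$$(24)\qquad 2S''+2\sum_{a\ge1,\,b}\hat\lambda_{ab}\zeta_a(z)\,y_b\cdot(c_a-c_0)\le I_w(u;z)+V+o_P\big(\sqrt{1+V}\big).$$

*Step 5. The contradiction.* Consider the event that $Y$ is regular and that (20) holds with errors at most $\omega_N$, where $\omega_N\to0$ slowly. Its probability tends to one for a genuine sample. The error of the kernel is bounded away from one, so the probability of this event for the simulated sample is bounded away from zero.

Hence there are outcomes for which $Y$ is regular and (20), (21), (22), and (24) hold simultaneously for all triples, with $o$ in place of $o_P$. For these outcomes $\hat\lambda$ is bounded, and so is $V$ by (22). Let $\lambda$ be a limit point of $\hat\lambda$. By (20) and (21), it is a plan of rate $\rho$. By (20), (22), and (24), it satisfies (6) for every triple in the list. This contradicts the choice of the list. $\square$

## 7. THE CONVERSION RATE AND ITS PROPERTIES

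**Theorem 3.** *Let the samples be grouped, and let Conditions S and R hold. Then*

$$\lim_{N\to\infty}\Delta_N(\rho)=\begin{cases}0,&\rho<\rho^*,\\1,&\rho>\rho^*,\end{cases}$$

*where $\rho^*$ is given by Definition 2. It simplifies in the following cases.*

1. *If $m=0$, then $\rho^*=\rho_F$.*
2. *If $m=M$, then $\rho^*$ is the largest $\rho$ for which $\rho v_b=\sum_aK_{ab}w_a$ for all $b$, with $K_{ab}\ge0$ and $\sum_bK_{ab}\le1$.*
3. *If $0<m<M$ and $2s_1(1+4s_{m+1})>1$, then $\rho^*$ is the largest $\rho\le\rho_F$ for which the linear constraints (4) and (5) have a nonnegative solution at every $u\in D$.*

*Proof.* Combine Theorems 1 and 2. The three cases follow from Lemma 1(a) and (b). $\square$

The inequality in case 3 always holds if $s_1\ge1/6$. For two samples with equal mean concentrations, the inequality $I_w\ge I_v$ for all positive $u$ is the $\chi^2$-form of the less noisy order of channels (see [19]). Case 2 corresponds to Blackwell's order. Thus the smoothness of the components decides which of these two classical orders applies, or which order between them.

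*Remark (both transitions occur).* Let $M=2$. Suppose that the first sample contains direct observations of the two components in proportions $\alpha$ and $\beta$, and the second has concentrations $(1/2,1/2)$. Then

$$\rho_F=\inf_{u\in D}\frac{2(u_1+u_2)}{u_1/\alpha+u_2/\beta},$$

which lies strictly between $2\alpha$ and $2\beta$ if $\alpha\ne\beta$.

Let $s_1<1/2<s_2$. Every plan has $\lambda_{11}=\rho u_1/2$, and a plan exists exactly when $\rho\le2\alpha$. Moreover, $d_1(z)=\rho(z_1c_1+z_2c_0)/2$. If $Z_1=\mathbf R^2$, then (6) becomes

$$\frac\rho2\Big(\frac{z_1^2}{u_1}+\frac{z_2^2}{u_2}\Big)\le\frac{\alpha z_1^2}{u_1}+\frac{\beta z_2^2}{u_2}.$$

Hence

$$\rho^*=\begin{cases}\min(2\alpha,\rho_F),&2s_1(1+4s_2)>1,\\2\min(\alpha,\beta),&2s_1(1+4s_2)<1.\end{cases}$$

For $\alpha<\beta$, the rate drops when $s_1$ passes below $1/2$. For $\alpha>\beta$, it drops only on the curve $2s_1(1+4s_2)=1$. For instance, take $\alpha=0.9$, $\beta=0.1$, $s_2=1$, and a small set $D$. The rate is close to $0.36$ for $1/10<s_1<1/2$ and equals $0.2$ for $s_1<1/10$.

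*Remark (direct observations).* Let Condition S hold, and let the second sample consist of direct observations of component $l$. If $s_l>1/2$, then Condition R holds, and the plan that uses only artificial points is admissible as soon as $\rho I_v\le I_w$. Therefore

$$\rho^*=\inf_{u\in D}\frac{u_l}{(I_w(u)^{-1})_{ll}},$$

where $I_w(u)$ is the matrix of the form in (3). Roughness of the other components costs nothing. As $D$ shrinks to $\mathbf 1$, this rate tends to $1/(\Gamma^{-1})_{ll}$, where $\Gamma=\lim\Gamma_N$. This is the factor suggested by [2]. If $s_l<1/2$, then (5) permits only the use of a group that consists of component $l$ alone. The rate is then the fraction of such observations already present in the first sample.

When the second sample contains no rough components, grouping is unnecessary. For a measure $\mu$ on the simplex put $I_\mu(u;z)=\int(w\cdot z)^2(w\cdot u)^{-1}\mu(dw)$.

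**Theorem 4.** *Let the empirical distributions of the concentrations in the two samples converge weakly to $\mu$ and $\nu$, and let $\int ww^T\mu(dw)$ be nonsingular. Assume that Condition S holds and that all rough components have zero concentration in the second sample. Then $\Delta_N(\rho)$ tends to $0$ for $\rho$ below, and to $1$ for $\rho$ above, the number*

$$\inf_{u\in D,\ z\ne0}\frac{I_\mu(u;z)}{I_\nu(u;z)}.$$

*Proof.* This number is weakly continuous in $(\mu,\nu)$ as long as the Gram matrix of $\mu$ is nonsingular. We use two approximations by grouped samples. Each has error $o(1)$, and each changes the relative sample size and the limit measure by arbitrarily little.

(a) *A sample can be obtained from a grouped one.* Take a fine triangulation of the simplex. For each required observation, draw a vertex according to the barycentric coordinates of its concentration vector, and take an unused observation with that vertex as its concentration. By the law of large numbers, an arbitrarily small surplus in each group suffices. If all concentrations lie in a face of the simplex, only vertices of that face are needed.

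(b) *A sample with a nonsingular limiting Gram matrix yields a grouped one.* Choose small neighborhoods of $M$ linearly independent points in the support of the limit measure. Each neighborhood contains a positive fraction of the concentrations. Any choice of one point from each spans a simplex that contains a fixed ball of the affine hull, with center $w^*$ and radius $r$. For small $\eta$, reserve $\lceil2\eta N\rceil$ disjoint $M$-tuples of such observations.

Round the concentration $w$ of every other observation to a point $w^\circ$ of a finite set, with $|w-w^\circ|\le\eta r$. With probability $\eta$, replace this observation by a member of an unused tuple, drawn according to the barycentric coordinates of $w^*+(1-\eta)(w^\circ-w)/\eta$. The reserve runs out with probability $o(1)$. Up to this error, the resulting observations are independent and have concentrations $(1-\eta)w^\circ+\eta w^*$. We may pass to subsequences on which their frequencies converge, and discard the groups of zero limiting frequency.

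For the first assertion, apply (b) to the first sample and (a) to the second. The approximating samples satisfy Condition R. The plan that uses only artificial points shows that $\rho^*=\rho_F$ for them, so Theorem 1 applies.

For the second assertion, add $\lfloor\eta N\rfloor$ direct observations of every component to both samples. This does not increase the error (2), and it makes the second Gram matrix nonsingular. Now apply (a) to the first sample and (b) to the second. Theorem 2 and Lemma 1(a) complete the proof. $\square$

*Remark.* The limit of $\Delta_N(\rho^*)$ is not determined here. If Condition S or Condition R fails, then in general we have proved only that the conversion rate is at most $\rho^*$.
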